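\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\let\eps\varepsilon
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mc}{mc}

\title{On Adversarial Classification with Quadratic Cost in High Dimension: Sharp Softmax Rates and a Conditional Quasi-Polynomial Barrier for the Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game between a classifier with $K$ labels and an adversary who pays a quadratic transport cost, for a data set of $n$ points in arbitrary dimension. For every nonnegative convex loss, the softmax regularization of this game converges at a rate independent of the dimension. For the cross-entropy, we determine the worst-case rate, up to universal constants, in terms of the regularization parameter, the number of labels and the size of the classes. For the same loss, with $K$ part of the input and under the gap exponential time hypothesis, computing the value to any fixed accuracy takes time $n^{\Theta(\log n)}$. The lower bound holds on data sets of bounded optimal risk. For a small enough fixed accuracy, it also holds for evaluating a nearly optimal classifier at a single point, however this classifier is represented.
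\end{abstract}

\medskip
\textbf{MS Classification:} 49K35, 91A05, 49Q22, 68Q17.

\section{Introduction}

Adversarial training \cite{Madry} asks a classifier to perform well on data that an opponent has been allowed to move. A common model charges the opponent the squared length of each move \cite{SND}. When the classifier is unrestricted, the value of the resulting game is a benchmark that no architecture can beat, and it is described by multimarginal optimal transport \cite{GTJK, GTGT}. The algorithms drawn from this description go through tuples of points with distinct labels. Their cost is exponential in the number of labels, unless the tuples are truncated \cite{GTJKW, Dai}.

\smallskip

Carlier and Sylvestre \cite{CS} follow another route, for two labels. They replace the adversary's maximum by a softmax with parameter $\eps$, and prove that the value changes by $O(\eps\log(1/\eps))$. The constant in their proof is proportional to the dimension of the reference measure. The same is true of the estimate of \cite{AIM} in distributionally robust optimization (see also \cite{WGX} for this regularization). They conclude with two problems: to treat more labels, and to find efficient schemes in high dimension. We address the two together, for the quadratic cost on $\R^d$.

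\smallskip

Our first result is that the accuracy of the softmax does not deteriorate with $d$. Consider $n$ points with $K$ labels, at most $m$ points per label, and $\eps\le 1/4$. For the cross-entropy, the worst-case error over all such data sets and all dimensions is, up to universal factors,
\begin{equation}\label{rate}
\mathcal R(\eps,K,m):=\eps\log K\log\frac1\eps+\min\Big\{\log K,\ \sqrt{\eps\log K\log m},\ \eps K\log m\Big\}.
\end{equation}
This is Theorem \ref{sharp}. For two labels the rate is $\eps\log(m/\eps)$, as long as this is below one, whereas for many labels a square root appears. The same quantity bounds the excess adversarial risk of a softmax minimizer after Gaussian smoothing. Thus $\eps$ of order $1/\log^2n$ gives any fixed accuracy in every dimension. We also prove dimension-free upper bounds for all nonnegative convex losses. For data that are not finitely supported, the covering dimension of the support takes the place of $d$.

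\smallskip

Our second result identifies the cost of solving the game with the cross-entropy, when $K$ and $d$ are part of the input. Time $n^{O(1+\log K/\delta)}$ suffices for accuracy $\delta$. Under the gap exponential time hypothesis, we show that time $n^{\Omega(\log n/\delta)}$ is necessary for each fixed $\delta\le1$, even when the optimal risk is $O(\delta)$ (Theorem \ref{hardvalue}). Under the ordinary exponential time hypothesis, the exponent loses only a power of $\log\log n$. In either case there is no polynomial-time approximation scheme, additive or multiplicative. The difficulty is not confined to certifying the value: for a small fixed excess risk, merely evaluating some nearly optimal classifier at the origin also takes quasi-polynomial time (Theorem \ref{hardlearn}).

\smallskip

Let us situate these results and their ingredients. The finite-dimensional form of the game is essentially that of \cite{GTGT}. Approximating a barycenter by an empirical mean is Maurey's method \cite{Pisier}. It is known to give quasi-polynomial algorithms for the mode of a Gaussian mixture (see the discussion in \cite{LMW}), and our algorithm is a direct use of it. To reach \eqref{rate} we combine it with sequential prediction, as in universal coding \cite{Rissanen}, the predictor being the robust classifier itself. On the negative side, Wasserstein barycenters are NP-hard to compute at inverse polynomial accuracy \cite{ABA}. Robust learning from samples of an unknown distribution can also be hard \cite{BLPR, DNV}. Here the accuracy is constant and the whole distribution is given. Our reduction uses birthday repetition \cite{AM} and secret sharing, the latter in order to write down the data without knowing the optimal attack.

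\smallskip

Section \ref{sec-setting} describes the game and Section \ref{sec-concise} reduces it to finite dimension. Section \ref{sec-softmax} treats the softmax and Section \ref{sec-complexity} the complexity. Section \ref{sec-concl} lists some open questions.

\section{Setting and Assumptions}\label{sec-setting}

Let $(X,Y)$ be a random labeled point of $\R^d\times\{1,\dots,K\}$ with law $\mu$, where $K\ge2$ and each label has positive probability. A classifier is a continuous map $h:\R^d\to\R^k$, and the score $\xi\in\R^k$ costs $l_i(\xi)$ when the true label is $i$. The main example is the cross-entropy, for which $k=K$ and
\begin{equation}\label{ce}
l_i(\xi)=\log\Big(\sum_{i'=1}^Ke^{\xi_{i'}}\Big)-\xi_i .
\end{equation}
In this case $e^{-l_i(h(z))}$ is the probability that $h$ assigns to the label $i$ at $z$. For $K=2$ this is the logistic loss.

The adversary pays $\frac12|x-z|^2$ to move $x$ to $z$. Other multiples of the squared distance amount to rescaling the data. Let $\NN_x$ be the Gaussian law with mean $x$ and covariance $\eps I$. The adversarial risk and its softmax version are
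\begin{align*}
T_0(h)&:=\E\,\sup_{z\in\R^d}\big\{l_Y(h(z))-\tfrac12|X-z|^2\big\},\\
T_\eps(h)&:=\E\,\eps\log\int e^{l_Y(h(z))/\eps}\dd\NN_X(z).
\end{align*}
Thus $T_\eps$ is the functional of \cite{CS} for the reference measure $\lambda_\eps:=(2\pi\eps)^{-d/2}\dd z$. Another multiple of the Lebesgue measure would add a constant to $T_\eps$ and leave its minimizers unchanged. We set $v_\eps:=\inf T_\eps$ for $\eps\ge0$, and $v:=v_0$.

\begin{assumption}\label{ass}
The following conditions are in force:
\begin{itemize}
\item each $l_i:\R^k\to\R_+$ is convex, and we write $L:=\max_il_i(0)$;
\item except in Lemma \ref{smooth} and Section \ref{sec-general}, $\mu$ is a data set. It consists of points $x_1,\dots,x_n$ with labels $y_j$ and weights $\mu_j>0$, and each label is carried by at most $m$ points.
\end{itemize}
\end{assumption}

Taking $h=0$ shows that $0\le v_\eps\le L$. For the cross-entropy, $L=\log K$. We shall often use the Gibbs inequality
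\begin{equation}\label{gibbs}
\int\psi\dd P\le\eps\log\int e^{\psi/\eps}\dd Q+\eps\KL(P|Q).
\end{equation}

An attack on a data set is a random pair $(J,Z)$, where $J$ has law $(\mu_j)$ and $Z\in\R^d$ is the corrupted version of $x_J$. Put $Y=y_J$. For the cross-entropy, $\E\, l_Y(h(Z))$ is at least the conditional entropy $H(Y|Z)$. With \eqref{gibbs}, every attack therefore gives
\begin{align}
v&\ge H(Y|Z)-\tfrac12\E|x_J-Z|^2,\label{weak0}\\
v_\eps&\ge H(Y|Z)-\eps\sum_j\mu_j\KL\big(\mathrm{law}(Z|J=j)\,\big|\,\NN_{x_j}\big).\label{weakeps}
\end{align}

The next lemma converts softmax classifiers into robust ones. It is a relative entropy form of the certificates used in randomized smoothing \cite{CRK, Dvi}.

\begin{lem}\label{smooth}
Let $\mu$ be arbitrary and $\eps>0$. For a bounded classifier $h$, let $h^\eps(z):=\int h\dd\NN_z$. Then $T_0(h^\eps)\le T_\eps(h)$. Moreover, $v_\eps$ is the infimum of $T_\eps$ over bounded classifiers, so that $v\le v_\eps$.
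\end{lem}

\begin{proof}
We have $\eps\KL(\NN_z|\NN_x)=\frac12|x-z|^2$. By Jensen's inequality and \eqref{gibbs},
\[
l_i(h^\eps(z))\le\int l_i\circ h\dd\NN_z\le\eps\log\int e^{l_i\circ h/\eps}\dd\NN_x+\tfrac12|x-z|^2 ,
\]
which is the first claim. If $0\le\zeta\le1$ is a continuous cutoff function, then $l_i(\zeta h)\le l_i(h)+L$ by convexity. The second claim follows by dominated convergence as $\zeta\to1$.
\end{proof}

In particular, for every bounded $h$,
\begin{equation}\label{excess}
T_0(h^\eps)-v\le\big(T_\eps(h)-v_\eps\big)+(v_\eps-v).
\end{equation}
Hence the bounds on $v_\eps-v$ proved below control the excess adversarial risk of smoothed approximate minimizers of $T_\eps$, a quantity that does not depend on the normalization of $\lambda_\eps$.

\section{Concise Formulations}\label{sec-concise}

Write $c_j(z):=\frac12|x_j-z|^2$. For $\varphi\in\R^n$, define
\[
U_\varphi(z):=\inf_{\xi\in\R^k}\max_j\{l_{y_j}(\xi)-\varphi_j-c_j(z)\}.
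\]
Call a probability vector $\pi$ on $\{1,\dots,n\}$ \emph{transversal} if it charges at most one point of each label. For such a vector, set
\[
\Phi(\pi):=\inf_\xi\sum_j\pi_jl_{y_j}(\xi)\in[0,L],\qquad b(\pi):=\sum_j\pi_jx_j,\qquad D(\pi):=\sum_j\pi_jc_j(b(\pi)),
\]
and $\gamma(\pi):=\pi\cdot\varphi+D(\pi)-\Phi(\pi)$. In the definition of $U_\varphi(z)$, it is enough to keep for each label one index that minimizes $\varphi_j+c_j(z)$. The minimax theorem then gives
\begin{equation}\label{Udual}
U_\varphi(z)=\max_{\pi\text{ transversal}}\big\{-\gamma(\pi)-\tfrac12|z-b(\pi)|^2\big\}.
\end{equation}
So $U_\varphi+\frac12|\cdot|^2$ is finite and convex, and $U_\varphi$ is continuous. It tends to $-\infty$ at infinity. For the cross-entropy, $\Phi(\pi)$ is the entropy of $\pi$, and
\begin{equation}\label{hphi}
U_\varphi=\log\sum_ie^{h_i^\varphi},\qquad\text{where}\quad h^\varphi_i:=-\min_{j:\,y_j=i}(\varphi_j+c_j).
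\end{equation}
The infimum defining $U_\varphi(z)$ is then attained at $\xi=h^\varphi(z)$.

The formula for $v$ below is a variant of \cite[Theorem 3]{GTGT}. We include its short proof.

\begin{lem}\label{concise}
One has
\begin{equation}\label{vphi}
v=\inf_\varphi\{\mu\cdot\varphi+\max U_\varphi\}=\inf\{\mu\cdot\varphi:\ \max U_\varphi=0\},
\end{equation}
and, for every $\varphi$ and every $\eps>0$,
\begin{equation}\label{vepsphi}
v_\eps\le\mu\cdot\varphi+\eps\log\int e^{U_\varphi/\eps}\dd\lambda_\eps .
\end{equation}
For the cross-entropy, $T_0(h^\varphi)\le\mu\cdot\varphi+\max U_\varphi$.
\end{lem}

\begin{proof}
Let $\eta>0$. Since $U_\varphi$ is continuous, every point has a neighborhood on which some constant $h$ satisfies
\[
l_{y_j}(h(z))-c_j(z)\le\varphi_j+U_\varphi(z)+\eta\quad\text{for all }j.
\]
The losses are convex, so a partition of unity yields a classifier satisfying this on $\R^d$. For the cross-entropy, $h^\varphi$ does so with $\eta=0$. Inserting this in $T_0$ and $T_\eps$ gives all the upper bounds. Conversely, if $T_0(h)<\infty$, then $\varphi_j:=\sup_z\{l_{y_j}(h(z))-c_j(z)\}$ satisfies $\mu\cdot\varphi=T_0(h)$ and $U_\varphi\le0$. Finally, adding a constant to all the $\varphi_j$ subtracts it from $U_\varphi$.
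\end{proof}

\begin{lem}\label{sampling}
Assume that $\max U_\varphi=0$, and let $\pi$ be transversal. Then
\[
\gamma(\pi)\ge0\quad\text{and}\quad D(\pi)\le L+\gamma(\pi).
\]
If $J_1,J_2,\dots$ are independent with law $\pi$ and $\bar x_t:=\frac1t(x_{J_1}+\dots+x_{J_t})$, then
\begin{equation}\label{maurey}
\tfrac12\E|z-\bar x_t|^2=\tfrac12|z-b(\pi)|^2+\frac{D(\pi)}t\qquad\text{for all }z\in\R^d .
\end{equation}
\end{lem}

\begin{proof}
Taking $z=b(\pi)$ in \eqref{Udual} gives $\gamma(\pi)\ge0$. Applied to a Dirac mass, this shows that $\varphi\ge0$. Hence $D=\gamma+\Phi-\pi\cdot\varphi\le\gamma+L$. Identity \eqref{maurey} is the formula for the variance of a mean.
\end{proof}

Let $\ZZ_s$ be the set of the barycenters of the transversal vectors whose entries are multiples of $1/s$. It contains the data points and every possible value of $\bar x_s$, and
\begin{equation}\label{card}
|\ZZ_s|\le\min\{n^s,(ms+1)^K\}.
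\end{equation}

\section{Dimension-Free Softmax Approximation}\label{sec-softmax}

\subsection{Upper Bounds}

\begin{thm}\label{upper}
Under Assumption \ref{ass}, for every $\eps\in(0,\frac12]$ and in every dimension,
\begin{equation}\label{general}
0\le v_\eps-v\le\min\Big\{2\sqrt{\eps L\log n}+\eps\log n,\ \ \eps L+\eps K\log\frac{2m}\eps\Big\}.
\end{equation}
For the cross-entropy and every integer $1\le s\le\frac1{2\eps}$, one also has
\begin{equation}\label{refined}
v_\eps-v\le\frac{\log K}s+\eps(2+\log s)\log K+\eps\min(s,K)\log m .
\end{equation}
\end{thm}

\begin{proof}
By Lemmas \ref{smooth} and \ref{concise}, it suffices to bound $\eps\log\int e^{U_\varphi/\eps}\dd\lambda_\eps$ when $\max U_\varphi=0$. Fix $z$, let $\pi$ be a maximizer in \eqref{Udual}, and write $\gamma=\gamma(\pi)$ and $D=D(\pi)$. Lemma \ref{sampling} gives, for every $s\ge1$,
\begin{equation}\label{star}
U_\varphi(z)=-\gamma+\frac Ds-\tfrac12\E|z-\bar x_s|^2\le\frac Ls-\frac{s-1}s\,\gamma-\tfrac12\E|z-\bar x_s|^2 .
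\end{equation}
In particular,
\[
e^{U_\varphi(z)/\eps}\le e^{L/(s\eps)}\sum_{w\in\ZZ_s}e^{-|z-w|^2/(2\eps)}.
\]
Each term of the sum has integral one against $\lambda_\eps$, so $v_\eps-v\le L/s+\eps\log|\ZZ_s|$. In view of \eqref{card}, the choices $s=1+\lfloor\sqrt{L/(\eps\log n)}\rfloor$ and $s=\lceil1/\eps\rceil$ prove \eqref{general}.

\smallskip

For the cross-entropy, we replace the counting measure on $\ZZ_s$ by a probability adapted to $\varphi$. Let $p_i(w):=\exp(h_i^\varphi(w)-U_\varphi(w))$ be the probabilities predicted by $h^\varphi$. Since $U_\varphi\le0$,
\begin{equation}\label{pbound}
-\log p_{y_j}(w)\le\varphi_j+c_j(w)\quad\text{for all $j$ and $w$.}
\end{equation}
Define a law $Q$ on sequences of $s$ data points as follows. The first label is uniform. Once $t$ points with mean $\bar x_t$ have been drawn, the next label is drawn from $p(\bar x_t)$. When a label occurs for the first time, we pick one of its points uniformly. When it occurs again, we repeat that point. The law $Q$ does not depend on $z$.

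Since $\pi$ is transversal, every sequence charged by $\pi^{\otimes s}$ satisfies
\[
Q(J_1,\dots,J_s)\ge K^{-1}m^{-\min(s,K)}\prod_{t=1}^{s-1}p_{y_{J_{t+1}}}(\bar x_t).
\]
Under $\pi^{\otimes s}$, the index $J_{t+1}$ is independent of $\bar x_t$. By \eqref{pbound} and \eqref{maurey},
\[
\E\big[\log\pi_{J_{t+1}}-\log p_{y_{J_{t+1}}}(\bar x_t)\big]\le-\Phi(\pi)+\pi\cdot\varphi+D+\frac Dt=\gamma+\frac Dt\le2\gamma+\frac{\log K}t .
\]
Summing over $t$ and using $\log\pi_{J_1}\le0$, we obtain
\begin{equation}\label{klbound}
\KL(\pi^{\otimes s}|Q)\le(2+\log s)\log K+\min(s,K)\log m+2(s-1)\gamma .
\end{equation}
On the other hand, \eqref{gibbs} gives
\[
-\tfrac12\E|z-\bar x_s|^2\le\eps\log\E_Q\,e^{-|z-\bar x_s|^2/(2\eps)}+\eps\KL(\pi^{\otimes s}|Q).
\]
Insert this and \eqref{klbound} in \eqref{star}. The coefficient of $\gamma$ becomes $(s-1)(2\eps-1/s)\le0$. Denoting by $B$ the right-hand side of \eqref{refined}, we are left with
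\[
e^{U_\varphi(z)/\eps}\le e^{B/\eps}\,\E_Q\,e^{-|z-\bar x_s|^2/(2\eps)}\qquad\text{for every }z.
\]
Integration against $\lambda_\eps$ proves \eqref{refined}.
\end{proof}

\subsection{The Sharp Rate for the Cross-Entropy}

Let $\EE(\eps,K,m)$ be the supremum of $v_\eps-v$, for the cross-entropy, over all dimensions and all data sets with at most $K$ labels and at most $m$ points per label. Recall that $\mathcal R$ is defined in \eqref{rate}.

\begin{thm}\label{sharp}
There is a universal constant $C$ such that, for all $K\ge2$, $m\ge1$ and $\eps\in(0,\frac14]$,
\[
C^{-1}\,\mathcal R(\eps,K,m)\le\EE(\eps,K,m)\le C\,\mathcal R(\eps,K,m).
\]
\end{thm}

\begin{proof}
Put $u:=\eps\log m$. Below, $C$ denotes universal constants.

\smallskip
\emph{Upper bound.} Let $S:=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$. Both $(\log K)/S$ and the middle term of \eqref{refined} are at most $C\eps\log K\log(1/\eps)$. The choice $s=S$ thus gives the bound with $Ku$. If $0<u\le\log K$, the choice $s=\min(S,\lceil\sqrt{(\log K)/u}\,\rceil)$ gives the bound with $\sqrt{u\log K}$. Finally, $v_\eps-v\le\log K$ always holds, and this covers the case $u>\log K$.

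\smallskip
\emph{Lower bound from the cube.} Take first the points $\pm1\in\R$, with equal weights and labels $Y=\pm1$. The scores $(z,-z)$ give $v\le\log2-\frac12$, because $\log\cosh z\le z^2/2$. Let $Z$ be a centered Gaussian of variance $\sqrt\eps$, and, given $Z$, let $Y=\pm1$ with probability $e^{\pm Z}/(2\cosh Z)$. This is an attack, and the mutual information of $Y$ and $Z$ is
\[
I=\E[Z\tanh Z-\log\cosh Z]\le\tfrac12\E Z^2\le\tfrac14 .
\]
A direct computation of the right-hand side of \eqref{weakeps} gives
\[
v_\eps\ge\log2-\tfrac12+\E\big[\log\cosh Z-\tfrac12Z^2\big]-\eps I+\frac\eps2+\frac\eps4\log\frac1\eps .
\]
Since $\log\cosh z\ge z^2/2-z^4/12$, the expectation is at least $-\eps/4$. Hence $v_\eps-v\ge\frac\eps4\log\frac1\eps$. Now take the cube $\{\pm1\}^r$, with $r=\lfloor\log_2K\rfloor$ and one label per vertex. The product classifier and the product attack multiply both estimates by $r$. Therefore
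\begin{equation}\label{cube}
\eps\log K\log\frac1\eps\le C\EE,\quad\text{and in particular}\quad\eps\le C\EE .
\end{equation}

\smallskip
\emph{Lower bound from the simplex.} Let $\psi(t):=t\log t-t+1$ and
\[
\theta^2:=\frac{2K\psi(K)}{(K-1)^2}.
\]
By concavity, $\psi(K)=\int_1^K\log t\dd t\ge\frac12(K-1)\log K$, so $\theta^2\ge\log K$. Give the label $i$ to the points $\theta e_{i,a}$, $1\le a\le m$, where $(e_{i,a})$ is the canonical basis of $\R^{Km}$. All weights are equal.

The function $\psi(t)/(t-1)^2=\int_0^1\frac{1-\rho}{1+\rho(t-1)}\dd\rho$ is decreasing. A probability vector $\pi$ on the labels, of entropy $H(\pi)$, thus satisfies
\[
\log K-H(\pi)=\frac1K\sum_i\psi(K\pi_i)\ge\frac{\theta^2}2\Big(|\pi|^2-\frac1K\Big).
\]
For transversal $\pi$ we have $D(\pi)=\frac{\theta^2}2(1-|\pi|^2)$. Taking $\varphi=0$ in \eqref{vphi} and \eqref{Udual}, we get
\begin{equation}\label{vsimplex}
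v\le\log K-\frac{\theta^2}2\Big(1-\frac1K\Big).
\end{equation}

Let $W$ be a standard Gaussian vector of $\R^{Km}$, let $a_i$ maximize $a\mapsto W_{i,a}$, and put $\Gamma_m:=\E\, W_{i,a_i}$. Let $Y$ be uniform and independent of $W$. For $0\le w\le\theta/K$, consider the attack
\[
J=(Y,a_Y),\qquad Z=\sqrt\eps\,W+\Big(\frac\theta K-w\Big)\sum_ie_{i,a_i}.
\]
Then $H(Y|Z)=\log K$. The index $a_i$ also maximizes $a\mapsto Z_{i,a}$. So, outside a null set, $\sqrt\eps\,W\mapsto Z$ is injective and is locally a translation. The density of $Z$ given $J$, evaluated at $Z$, is therefore $m(2\pi\eps)^{-Km/2}e^{-|W|^2/2}$. The entropic cost in \eqref{weakeps} equals
\[
u+\tfrac12\E|Z-x_J|^2-\tfrac\eps2\E|W|^2=u+\frac{\theta^2}2\Big(1-\frac1K\Big)+\frac{Kw^2}2-Kw\sqrt\eps\,\Gamma_m .
\]
Together with \eqref{vsimplex}, this gives
\begin{equation}\label{gain}
\EE\ge Kw\sqrt\eps\,\Gamma_m-\tfrac12Kw^2-u .
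\end{equation}
Choosing $w=\min(\theta/K,\sqrt\eps\,\Gamma_m)$, we find
\begin{equation}\label{gain2}
\EE\ge\tfrac12\min\big(\theta\sqrt\eps\,\Gamma_m,\ K\eps\Gamma_m^2\big)-u .
\end{equation}

\smallskip
\emph{Conclusion.} Recall that $\Gamma_m>0$ for $m\ge2$ and that $\Gamma_m^2\sim2\log m$. Hence $\log m\le C\Gamma_m^2$ for all $m$, and $\Gamma_m^2\ge\frac32\log m$ for all $m$ beyond a universal $m_0$. We claim that
\begin{equation}\label{claim}
\min(\theta\sqrt u,Ku)\le C\EE\qquad\text{if }u\le\theta^2/16 .
\end{equation}
For $m\ge m_0$, the right-hand side of \eqref{gain2} is at least $\frac14\min(\theta\sqrt u,Ku)$. For $m<m_0$, we have $u\le C\EE$ by \eqref{cube}, and the claim again follows from \eqref{gain2}.

If $u>\theta^2/16$, apply \eqref{claim} to $m':=\lfloor e^{\theta^2/(16\eps)}\rfloor\le m$. Since $\EE$ is nondecreasing in $m$, this gives $\theta^2/16-\eps\log2\le\eps\log m'\le C\EE$, and so $\theta^2\le C\EE$ by \eqref{cube}. As $\theta^2\ge\log K$, both terms of $\mathcal R$ are at most $C\EE$ in all cases.
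\end{proof}

\begin{rem}
In the square root regime, even the leading constant can be identified. Let $m=K$, $\eps\to0$ and $\eps K^2\to\infty$. Then $\theta^2\sim2\log K$. Using \eqref{refined} with $s=\lceil\eps^{-1/2}\rceil$ and \eqref{gain} with $w=\theta/K$, we get $\EE(\eps,K,K)\sim2\sqrt\eps\log K$.
\end{rem}

\subsection{General Distributions}\label{sec-general}

Letting $m\to\infty$ in Theorem \ref{sharp} shows that no convergence can hold uniformly over all distributions and all dimensions. It is enough, however, to control the size of the data rather than that of the ambient space.

\begin{coro}
Let the losses be nonnegative and convex, let $\mu$ be arbitrary and let $\eps\in(0,\frac12]$. Suppose that a set $F\subset\R^d$ of $m$ points satisfies $\E\operatorname{dist}(X,F)^2\le\eta^2$. Then $v_\eps-v$ is at most $\eta\sqrt{8L}$ plus the right-hand side of \eqref{general} with $n=Km$. In particular, if the support of $X$ can be covered by $(A/\eps)^\beta$ balls of radius $\eps$, then
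\[
0\le v_\eps-v\le\eps\Big(L+\sqrt{8L}+K\log\frac2\eps+K\beta\log\frac A\eps\Big).
\]
\end{coro}

\begin{proof}
Let $X'$ be a point of $F$ nearest to $X$, and let $v'_\eps$ be the values for the law of $(X',Y)$. For $t\in(0,1)$, convexity gives $l_i((1-t)h)\le(1-t)l_i(h)+tL$. By H\"older's inequality, every function $\psi\ge0$ satisfies
\[
\eps\log\int e^{(1-t)\psi/\eps}\dd\NN_x\le(1-t)\,\eps\log\int e^{\psi/\eps}\dd\NN_{x'}+\frac{1-t}{2t}|x-x'|^2 .
\]
The analogue for $\eps=0$ follows from $(1-t)|x'-z|^2\le|x-z|^2+\frac{1-t}t|x-x'|^2$. Hence $v_\eps\le v'_\eps+tL+\eta^2/(2t)$ for all $\eps\ge0$, an inequality that is trivial for $t\ge1$. Optimizing in $t$ and exchanging $X$ and $X'$, we get $|v_\eps-v'_\eps|\le\eta\sqrt{2L}$. It remains to apply Theorem \ref{upper} to $(X',Y)$.
\end{proof}

\section{Computational Complexity}\label{sec-complexity}

From now on the loss is the cross-entropy. The input is a data set with rational points and weights, and both $K$ and $d$ are part of it. Running times are given up to a factor polynomial in the length of the input.

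\subsection{A Quasi-Polynomial Scheme}

\begin{prop}\label{algo}
Given a data set and a rational $\delta>0$, one can compute $v$ within $\delta$, together with $\varphi\in\mathbb Q^n$ such that $T_0(h^\varphi)\le v+\delta$, in time $n^{O(1+\log K/\delta)}$.
\end{prop}

\begin{proof}
Let $s:=\lceil2\log K/\delta\rceil$ and $S(\varphi):=\mu\cdot\varphi+\max_{\ZZ_s}U_\varphi$. We claim that
\begin{equation}\label{grid}
S(\varphi)\le\mu\cdot\varphi+\max U_\varphi\le S(\varphi)+\delta/2 .
\end{equation}
We may assume that $\max U_\varphi=0$. Then some transversal $\pi$ has $\gamma(\pi)=0$. By \eqref{Udual} and Lemma \ref{sampling}, $\E\,U_\varphi(\bar x_s)\ge-D(\pi)/s\ge-\delta/2$, which proves \eqref{grid}.

The function $S$ is convex and $2$-Lipschitz for the supremum norm. By \eqref{hphi} and \eqref{card}, it is a maximum of at most $n^s$ explicit functions. It is invariant under the addition of constants, and the normalization $\max_{\ZZ_s}U_\varphi=0$ forces $\varphi_j\ge-U_\varphi(x_j)\ge0$. Since $S(0)\le\log K$, it attains its minimum in the box $\prod_j[0,(\log K)/\mu_j]$. The ellipsoid method \cite{GLS} finds $\varphi$ with $S(\varphi)\le\min S+\delta/2$ from polynomially many approximate evaluations of $S$. By Lemma \ref{concise} and \eqref{grid},
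\[
v\le T_0(h^\varphi)\le S(\varphi)+\delta/2\le v+\delta .\qedhere
\]
\end{proof}

\subsection{Encoding Cuts in Data Sets}

Graphs may have multiple edges, but no loops and no isolated vertices. Let $\mc(G)$ be the size of a maximum cut of $G$. If $G$ has $N$ edges, put
\[
\chi:=2+\mc(G)/N\in[2,3].
\]
We use two known facts.
\begin{itemize}
\item There is a constant $\Delta\ge2$ such that, for each perfect square $g$, one can build in polynomial time a $\Delta$-regular multigraph on $g$ vertices, possibly with loops, whose random walk has all its nontrivial eigenvalues in $[-\frac13,\frac13]$. A fixed power of the Margulis expander will do \cite[Section 8]{HLW}.
\item If $\omega_1,\dots,\omega_t$ is the stationary walk on this expander and $f_s$ takes its values in $[0,b_s]$, then Hoeffding's lemma for Markov chains \cite[Theorem 1]{FJS} gives
\begin{equation}\label{hoeff}
\log\E\exp\sum_sf_s(\omega_s)\le\sum_s\E f_s(\omega_s)+\frac14\sum_sb_s^2 .
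\end{equation}
\end{itemize}

With a data set we associate the function
\[
f(z):=\sum_{i=1}^K\max_{j:\,y_j=i}e^{-|x_j-z|^2/2}.
\]
Taking $\varphi=0$ in \eqref{vphi} shows that $v\le\log\max f$.

\begin{prop}\label{encode}
Fix an integer $r\ge1$ and a rational $\theta\in(0,\frac14]$. Let $G$ have $N=tg$ edges, where $t\le g$ and $g$ is a perfect square, and put $\kappa^2:=\theta^2r\chi t/g$. One can build, in time polynomial in $n$, a data set with equiprobable labels and $n\le(2g(4\Delta)^t)^r$ points such that:
\begin{enumerate}
\item[(i)] $\frac12|x_j|^2=\log K+o(1)$ for every $j$;
\item[(ii)] $v\ge\kappa^2/2-o(1)$;
\item[(iii)] $\log\max f\le\kappa^2/(2-8\theta^2)+o(1)$;
\item[(iv)] $\log f(z)\le\kappa|z|+o(1)$ for $|z|\le R$, whenever $R$ is fixed.
\end{enumerate}
The error terms tend to zero as $g\to\infty$, uniformly in $G$, $t$, $j$ and $z$.
\end{prop}

\begin{proof}
\emph{Step 1: two shares of a cut.} Take pairwise orthogonal vectors $a_e$, one for each edge $e$, and $a_\nu^\tau$, one for each vertex $\nu$ and each side $\tau=\pm1$, with
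\[
|a_e|^2=1,\qquad|a^\tau_\nu|^2=2/\deg\nu .
\]
They can be chosen in $\mathbb Q^{9N}$, by giving $a_\nu^\tau$ exactly $2\deg\nu$ coordinates equal to $1/\deg\nu$. For an edge $e=\{\nu,\nu'\}$ and signs $\sigma,\sigma'$ placed at its two ends, let
\[
u_e^\tau:=\sigma a_\nu^\tau+\sigma'a_{\nu'}^\tau+\tau\sigma\sigma'a_e .
\]
We claim that, even if the signs are chosen separately for each pair $(\tau,e)$,
\begin{equation}\label{cutnorm}
\Big|\sum_{\tau,e}u_e^\tau\Big|^2\le8N+4\mc(G)=4N\chi .
\end{equation}
Suppose first that the signs of side $\tau$ come from a function $\sigma^\tau$ on the vertices. The vertex directions then contribute $8N$. An edge contributes $4$ if it is cut by the product $\sigma^+\sigma^-$, and $0$ otherwise. So \eqref{cutnorm} holds, with equality when $\sigma^+\sigma^-$ is a maximum cut.

In general, suppose that $q\le\frac12\deg\nu$ of the signs at $(\tau,\nu)$ differ from the majority sign, and flip them. The contribution of $a_\nu^\tau$ increases by $8q(1-q/\deg\nu)\ge4q$, and that of the edges decreases by at most $4q$. Doing this at each $(\tau,\nu)$ brings us back to the first case.

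Given $z$, let $w_e^\tau:=\theta\max\langle u_e^\tau,z\rangle$, the maximum being over the four choices of signs. The four vectors sum to zero, so $w_e^\tau\ge0$. Let $z_\nu$ and $z_e$ be the coordinates of $z$ along the unit vectors directed by $a_\nu^\tau$ and $a_e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bessel}
\sum_e(w_e^\tau)^2\le5\theta^2\sum_{e=\{\nu,\nu'\}}\Big(\frac{z_\nu^2}{\deg\nu}+\frac{z_{\nu'}^2}{\deg\nu'}+z_e^2\Big)\le5\theta^2|z|^2 .
\end{equation}

\smallskip
\emph{Step 2: an auxiliary data set.} Let $r=1$ for the moment. Index the edges as $e(s,\omega)$, with $1\le s\le t$ and $1\le\omega\le g$. A label consists of a side $\tau$ and a walk $\omega_1,\dots,\omega_t$ on the expander. There are $K=2g\Delta^{t-1}$ labels, and we make them equiprobable. Given the label, the data point is
\begin{equation}\label{point}
\tilde x=\theta\sum_{s=1}^tu^\tau_{e(s,\omega_s)},
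\end{equation}
with the signs read from a uniformly random sign function on the vertices. At most $2t$ signs matter, so each label has at most $4^t$ points. No knowledge of a maximum cut is needed to list them. By \eqref{bessel}, $|\tilde x|^2\le5\theta^2t$.

Let $\sigma^*$ be a maximum cut, let $\sigma^+$ be uniform, and put $\sigma^-:=\sigma^+\sigma^*$. Draw the label $Y$ independently of $\sigma^+$, and let $\tilde x_J$ be the point \eqref{point} with the signs $\sigma^\tau$. Each of $\sigma^+$ and $\sigma^-$ is uniform, so $J$ has the right law. The vector
\[
\tilde Z:=\E[\tilde x_J\,|\,\sigma^+]=\frac\theta{2g}\sum_{\tau,e}u_e^\tau
\]
is independent of $Y$, and $|\tilde Z|=\kappa$ by the equality case of \eqref{cutnorm}. Therefore
\begin{equation}\label{complete}
H(Y|\tilde Z)=\log K,\qquad\E|\tilde x_J-\tilde Z|^2=\E|\tilde x_J|^2-\kappa^2 .
\end{equation}

Next we show that
\begin{equation}\label{sound}
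F(z):=\frac1K\sum_i\max_{j:\,y_j=i}e^{\langle\tilde x_j,z\rangle-|z|^2/2}\le\exp\Big(\kappa|z|-\frac{1-4\theta^2}2|z|^2\Big).
\end{equation}
Within a label, $\langle\tilde x_j,z\rangle\le\sum_sw^\tau_{e(s,\omega_s)}$. Put $S_\tau:=\frac1g\sum_ew_e^\tau$. Averaging over the walk with \eqref{hoeff} and \eqref{bessel}, we get
\[
e^{|z|^2/2}F(z)\le\frac{e^{S_+}+e^{S_-}}2\,e^{\frac54\theta^2|z|^2}\le\exp\Big(\frac{S_++S_-}2+\frac{(S_+-S_-)^2}8+\frac54\theta^2|z|^2\Big).
\]
By \eqref{cutnorm}, $\frac12(S_++S_-)\le\kappa|z|$. By \eqref{bessel} and $N\le g^2$, we have $0\le S_\tau\le\sqrt5\,\theta|z|$. Since $\frac58+\frac54\le2$, this proves \eqref{sound}.

For general $r$, take the product of $r$ copies of this data set, with concatenated points and $r$-tuples of labels. The product attack satisfies \eqref{complete}. The function $F$ factorizes, so \eqref{sound} persists by the Cauchy--Schwarz inequality. Moreover, $\log K\ge rt\log2$, whence $|\tilde x_j|^2\le5\theta^2rt\le\frac12\log K$.

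\smallskip
\emph{Step 3: lifting to a sphere.} Write $\ell:=\log K$, which tends to infinity with $g$. Let $(e_i)$ be the canonical basis of $\R^K$. The final points are
\[
x_j:=(\tilde x_j,\beta_je_{y_j}),\qquad\text{with $\beta_j>0$ rational and }\big|\,|x_j|^2-2\ell\,\big|\le1/K .
\]
Then (i) holds, and $\ell\le\beta_j^2\le3\ell$ for large $g$. The attack $Z=(\tilde Z,0)$ gives (ii), by \eqref{weak0} and \eqref{complete}.

To estimate $f(z,\zeta)$, where $\zeta\in\R^K$, we split the labels into three groups.
\begin{itemize}
\item The labels with $\zeta_i\le1/\ell$ have $\beta_j\zeta_i\le\sqrt{3/\ell}$. By (i), they contribute at most $(1+o(1))F(z)e^{-|\zeta|^2/2}$.
\item There are at most $\ell^2|\zeta|^2$ labels with $1/\ell<\zeta_i\le|\zeta|/\sqrt2$. For these, $|\beta_je_i-\zeta|^2\ge\frac14(\ell+|\zeta|^2)$. They contribute at most $\ell^2|\zeta|^2e^{-(\ell+|\zeta|^2)/8}=o(1)$.
\item At most one label remains. It contributes at most $1$, and at most $e^{-\ell/8}$ if $|\zeta|\le\frac12\sqrt\ell$.
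\end{itemize}
By \eqref{sound}, $F$ is bounded in terms of $r$ alone. Hence $f(z,\zeta)\le F(z)+o(1)$ when $|\zeta|\le\frac12\sqrt\ell$, and $f(z,\zeta)\le1+o(1)$ otherwise. Assertions (iii) and (iv) now follow from \eqref{sound}.
\end{proof}

\subsection{Lower Bounds}

The exponential time hypothesis (ETH) \cite{IPZ} asserts that 3-SAT requires time exponential in the number of variables. Its gap version (Gap-ETH) \cite{Dinur16, MR} asserts that, for some $\alpha>0$, time $O(2^{\alpha N})$ does not suffice to distinguish the satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates $\alpha N$ clauses. The reduction from MAX-3SAT to MAX-CUT in \cite{PY} has linear size. Gap-ETH therefore implies, for some rational $\alpha\in(0,1)$:
\begin{quote}
(MC) No algorithm computes $\mc(G)$ within $\alpha N_0$, for all graphs $G$ with $N_0$ edges, in time $O(2^{\alpha N_0})$.
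\end{quote}
By sparsification \cite{IPZ} and the PCP theorem of quasi-linear size \cite{Dinur07}, ETH implies (MC) with the time bound $2^{N_0/(\log N_0)^{C_0}}$, for some constant $C_0$. Algorithms are deterministic here. The proofs also apply to randomized algorithms if the hypotheses are assumed for them.

\begin{thm}\label{hardvalue}
Under Gap-ETH, there are $c,C>0$ with the following property. For every fixed $\delta>0$, no algorithm running in time
\[
n^{c\log n/(\delta+\delta^2)}
\]
computes the value $v$ of the cross-entropy game within $\delta$, even on the data sets with $v\le C\delta$. Under ETH, the same holds with the time bound $n^{\log n/(\log\log n)^C}$. In particular, under ETH, $v$ cannot be approximated in polynomial time within any fixed additive error, nor within a factor $1+1/C$.
\end{thm}

\begin{proof}
We may take $\delta$ rational. Fix a rational $\theta>0$ with $\theta^2\le\alpha/64$, and set
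\[
\Lambda:=\frac{8\delta}\alpha,\qquad r:=\Big\lceil\frac\Lambda{\theta^2}\Big\rceil,\qquad\rho:=\frac\Lambda{r\theta^2}\le1 .
\]
Given a graph with $N_0$ edges, let $g$ be the least perfect square above $\sqrt{N_0/\rho}$, and let $t:=\lceil\rho g\rceil\le g$. Add disjoint edges until there are $N=tg\sim N_0$ of them. This increases the maximum cut by $N-N_0$.

Apply Proposition \ref{encode}. We have $\kappa^2=\Lambda\chi+o(1)$, and (ii) and (iii) give
\[
\Big|\frac{2v}\Lambda-\chi\Big|\le16\theta^2+o(1)\le\frac\alpha4+o(1).
\]
Thus $v\le2\Lambda=16\delta/\alpha$ for large $N_0$. Moreover, knowing $v$ within $\delta$ determines $\chi$ within $\alpha/2+o(1)$, and hence the original maximum cut within $\alpha N_0$.

For large $N_0$ we have $\log n=O(rt)$ and $t^2\sim\rho N_0$. It follows that
\[
(\log n)^2\le C_1(\delta+\delta^2)N_0,
\]
where $C_1$ does not depend on $\delta$. The reduction itself takes time $e^{O(\sqrt{N_0})}$. For $c$ small, or $C$ large in the case of ETH, an algorithm as in the statement would therefore contradict (MC).
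\end{proof}

Since $K\le n$, Proposition \ref{algo} and Theorem \ref{hardvalue} match for every fixed $\delta\le1$: under Gap-ETH, the complexity is $n^{\Theta(\log n/\delta)}$.

\smallskip

On the data sets just used, the explicit classifier $h^\varphi$ with $\varphi=0$ is already close to optimal, and only its risk is hard to compute. One might therefore hope to train efficiently without knowing the value. Adding one point to the data rules this out.

\begin{thm}\label{hardlearn}
For $\delta_0>0$, consider the following task: given a data set, output within $\delta_0$ the label probabilities at the origin of some classifier $h$ whose cross-entropy risk satisfies $T_0(h)\le v+\delta_0$. Under Gap-ETH, there are $\delta_0,c>0$ such that this task cannot be solved in time $n^{c\log n}$, even on the data sets with $v\le1$. Under ETH, the same holds with the time bound $n^{\log n/(\log\log n)^C}$, for some $C$.
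\end{thm}

\begin{proof}
Let $\alpha':=\alpha/4$, and add disjoint edges to the graph so that it has $N=g^2\sim N_0$ edges, with $g$ a perfect square. Given $\chi_0\in[2,3]$, we show how to distinguish $\chi\le\chi_0$ from $\chi\ge\chi_0+\alpha'$. Doing so on a grid of mesh $\alpha'$ determines $\chi$ within $\alpha/2$, which is enough to contradict (MC).

Let $R$ be a large integer. Apply Proposition \ref{encode} with $t=g$, $\theta=1/R$ and $r=R^3$, so that $\kappa^2=R\chi$. Put $\bar f:=\max f$. Once $N$ is large in terms of $R$, assertions (i)--(iv) give
\begin{equation}\label{facts}
\begin{gathered}
v=\tfrac12R\chi+O(1/R),\qquad\log\bar f=\tfrac12R\chi+O(1/R),\qquad\tfrac12|x_j|^2\le\log K+1/R,\\
\log f(z)\le\sqrt{3R}\,|z|+1/R\quad\text{for }|z|\le R .
\end{gathered}
\end{equation}
In the rest of the proof, $o(\cdot)$ refers to $R\to\infty$ and is uniform in $G$ and $\chi_0$.

Choose a rational $a$ within a factor $2$ of $\exp(-R\chi_0/2-R\alpha'/4)$. Multiply all the weights by $a$, and add a new label carried by a single point, of weight $1-a$, at the origin. Let $T_0'$ and $v'$ be the new risk and the new value. For $A,B>0$, take in \eqref{vphi} the potential $-\log A$ on the old points and $-\log B$ on the new one. This gives
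\begin{equation}\label{AB}
v'\le-a\log A-(1-a)\log B+\log\max_z\big\{Af(z)+Be^{-|z|^2/2}\big\}.
\end{equation}
The choice $A=a/\bar f$, $B=1-a$ shows that $v'=O(aR)$, so $v'\le1$ for large $R$. Let $h$ satisfy $T_0'(h)\le v'+a/R$, and let $1-P$ be the probability that it assigns to the new label at the origin.

\smallskip
\emph{If $\chi\le\chi_0$, then $P=a+o(a)$.} Take $A=a$ and $B=1-a$. By \eqref{facts}, the expression in braces in \eqref{AB} is at most $1+o(a)$ for $|z|\le1/R$. For $|z|\ge1/R$, it is at most $3e^{-R\alpha'/4}+e^{-1/(2R^2)}\le1$. Hence
\[
T_0'(h)\le-a\log a-(1-a)\log(1-a)+o(a).
\]
Now move every point to the origin. The old labels are equiprobable, so by Jensen's inequality their mean loss there is at least $\log(K/P)$. With \eqref{facts},
\[
T_0'(h)\ge-a\log P-(1-a)\log(1-P)-a/R .
\]
Since $(1-a)\log\frac{1-a}{1-P}\ge P-a$, the two inequalities give $\frac Pa-1-\log\frac Pa=o(1)$. Thus $P/a\to1$.

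\smallskip
\emph{If $\chi\ge\chi_0+\alpha'$, then $P=o(a)$.} Take $A=(1-1/R)/\bar f$ and $B=1-a/R$. For $|z|^2\ge2\log R$, the expression in braces is at most $(1-1/R)+1/R=1$. For $|z|^2\le2\log R$, \eqref{facts} gives
\[
Af(z)\le4a\exp\big(-R\alpha'/4+\sqrt{6R\log R}\big)\le a/R ,
\]
so it is again at most $1$. Hence $T_0'(h)\le a\log\bar f+o(a)=av+o(a)$. On the other hand, the old points contribute at least $av$ to $T_0'(h)$, since deleting the score of the new label decreases their losses. The new point contributes at least $-(1-a)\log(1-P)\ge(1-a)P$. Thus $P=o(a)$.

\smallskip
Fix $R>4$ so large that $P\ge3a/4$ in the first case and $P\le a/4$ in the second. Let $\delta_0:=e^{-2R}/(2R)$, which is at most $a/R$ for every $\chi_0$. A solution of the task then separates the two cases. Since $\log n=O(\sqrt{N_0})$, the time bounds follow as in Theorem \ref{hardvalue}.
\end{proof}

\begin{rem}
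Nothing is assumed about the form of $h$. Under ETH, no training procedure that runs in polynomial time, and whose output can be evaluated in polynomial time, reaches excess adversarial risk $\delta_0$ on every data set.
\end{rem}

\section{Conclusions}\label{sec-concl}

For the quadratic cost and finite data, the ambient dimension does not limit the accuracy of the softmax approximation. With the cross-entropy, its worst-case error is given by \eqref{rate}. What does obstruct efficient schemes in high dimension is a large number of labels. Under Gap-ETH, both the value and a nearly optimal classifier then require time $n^{\Theta(\log n)}$ at a small fixed accuracy.

\smallskip

Our hard instances are worst-case constructions, in which the number of labels is a power of $n$. It would be useful to find natural conditions on data with many labels under which the game can be solved in polynomial time. We also leave open whether the value is hard to approximate within every constant factor, and whether a dimension-free regularization exists for non-Euclidean costs.

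\end{document}
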